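\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title[The critical H\"older exponent for kernel matrices]
{The Critical H\"older Exponent for the Spectral Norm of Random Inner-Product
Kernel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

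\begin{document}

\begin{abstract}
Fan and Montanari proved that, as $p/n\to\gamma$, the spectral norm of an
inner-product kernel matrix with an odd kernel converges to the edge of the
limiting spectrum. They treated $C^1$ kernels for Gaussian data, and polynomial
kernels for symmetric IID data under a moment growth bound. For every law in the
latter class, we find the critical H\"older exponent $\alpha^*\in[0,1]$ for this
conclusion. It holds for all bounded odd $\alpha$-H\"older kernels if
$\alpha^*<\alpha<1$. If $0<\alpha<\alpha^*$, the worst such kernel makes the norm
grow like $n^{(1-\alpha/\alpha^*)/2+o(1)}$ along a subsequence, although
convergence persists along even $n$. The exponent is arithmetic in nature. For a
law with finitely many algebraic atoms it is either $0$ or $1/r$, where $r$ is
the dimension of the rational span of the products of two atoms. Every value in
$[0,1]$ is attained by bounded laws that match any prescribed number of Gaussian
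moments.
\end{abstract}

\maketitle

\section{Introduction}

Let $X\in\R^{p\times n}$ be the upper-left corner of an infinite array of
independent copies of a random variable $x$, and let $X_1,\dots,X_p$ be its rows.
For a function $k:\R\to\R$, consider the $p\times p$ matrix
\[
K[k]_{ii'}=\begin{cases}
n^{-1/2}\,k\big(\langle X_i,X_{i'}\rangle/\sqrt n\big) & i\neq i',\\
0 & i=i'.\end{cases}
\]
Throughout, $p=p(n)$ satisfies $p/n\to\gamma\in(0,\infty)$, and for some constant
$C$,
\begin{equation}\label{eq:assump}
x\overset{L}{=}-x,\qquad \E[x^2]=1,\qquad
\E[|x|^q]\le q^{Cq}\ \text{ for all }q\ge2.
\end{equation}

For an odd kernel $k$, set $a=\E[\xi k(\xi)]$ and $\nu=\E[k(\xi)^2]$, where $\xi$
is standard Gaussian. The limiting spectral measure found by Cheng and Singer
\cite{CS} was identified in \cite{FM} as the free convolution
\[
\mu_{a,\nu,\gamma}=a(\mu_{\mathrm{MP},\gamma}-1)\boxplus
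\sqrt{\gamma(\nu-a^2)}\,\mu_{\mathrm{sc}}
\]
of a shifted, rescaled Marcenko--Pastur law and a rescaled semicircle law. Write
$\|\mu_{a,\nu,\gamma}\|$ for the largest modulus of a point in its support. This
paper concerns the range of validity of the statement
\begin{equation}\label{eq:conv}
\|K[k]\|\to\|\mu_{a,\nu,\gamma}\|\quad\text{almost surely.}
\end{equation}

\begin{theorem}[Fan, Montanari {\cite[Theorems 1.4 and 1.7]{FM}}]\label{thm:FM}
Let $k$ be odd. Then \eqref{eq:conv} holds in each of the following cases.
\begin{enumerate}
\item $x$ is Gaussian, and $k$ is $C^1$ with $|k'(s)|\le Ce^{C|s|}$.
\item $x$ satisfies \eqref{eq:assump}, and $k$ is a polynomial.
\end{enumerate}
\end{theorem}

The smoothness in case (1) is described in \cite{FM} as a technical condition.
The limiting measure is the same for all the laws \eqref{eq:assump} and is
insensitive to the smoothness of $k$ \cite{DV,DLMY}. One might therefore expect
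\eqref{eq:conv} for all these laws and all bounded continuous odd kernels. We
show that this is false, and we determine how much H\"older regularity each law
requires.

\subsection{An example}
The following heuristic, which is not used in the proofs, shows the mechanism.
Let $x$ be uniform on $\{\pm1,\pm\sqrt5\}/\sqrt3$. Then
$3\langle X_i,X_{i'}\rangle=A+B\sqrt5$ for integers $A$ and $B$. Since
$5\equiv1\pmod4$, we have $A+B\equiv\sum_j\sign(x_{ij}x_{i'j})\pmod 4$. The inner
product therefore determines the product $w_iw_{i'}$ of the row parities
$w_i=\prod_j\sign(x_{ij})$.

Typically $A,B=O(\sqrt n)$, and the corresponding arguments of $k$ are separated
by distances of order $1/n$. An $\alpha$-H\"older kernel thus has room for a
component equal to $n^{-\alpha}w_iw_{i'}$, and for odd $n$ this component is an
odd function of the inner product. It adds to $K[k]$ a rank-one matrix of norm of
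order $n^{1/2-\alpha}$.

We will prove that, for this law, \eqref{eq:conv} holds for all bounded odd
$\alpha$-H\"older kernels if and only if $\alpha>1/2$. If $\sqrt5$ is replaced by
$\sqrt3$ and the variance is renormalized, every $\alpha>0$ suffices. If it is
replaced by $\sqrt[3]{2}$, the threshold is $1/3$.

\subsection{The resonance exponent of a law}
Let $y$ be an independent copy of $x$, and let $L^2(x)$ be the $L^2$ space of
their law.

\begin{definition}\label{def:exponent}
Let $A_\theta$ be the integral operator on $L^2(x)$ with kernel
$\sin(\theta xy)$. Put $\rho(\theta)=\|A_\theta\|$ and
$\delta(\theta)=1-\rho(\theta)$, and define
\[
\kappa^*=\limsup_{\theta\to\infty}\frac{\log(1/\delta(\theta))}{\log\theta}
\in[0,\infty],\qquad \alpha^*=\frac{\kappa^*}{2+\kappa^*}\in[0,1],
\]
with $\log(1/0)=\infty$, and $\alpha^*=1$ when $\kappa^*=\infty$.
\end{definition}

Comparison with the Hilbert--Schmidt norm shows that $\rho$ is continuous and
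that
\begin{equation}\label{eq:rho}
\rho(\theta)\le|\theta|,\qquad
2\delta(\theta)\ge1-\rho(\theta)^2\ge\E[\cos^2(\theta xy)].
\end{equation}
It also shows that $\delta(\theta)=0$ if and only if
$\sin(\theta xy)=\pm u(x)u(y)$ almost surely, for a fixed sign and a function $u$
with $|u|=1$. In that case $\delta$ vanishes at all odd multiples of $\theta$, so
$\alpha^*=1$. In general, $\alpha^*$ measures how closely $\sin(\theta xy)$
approaches a rank-one sign pattern at high frequencies.

\subsection{Main results}
For $\alpha\in(0,1)$, let $\cH_\alpha$ be the class of kernels $k=Q+g$, where $Q$
is an odd polynomial and $g$ is bounded, odd, and satisfies
$|g(s)-g(s')|\le C|s-s'|^\alpha$ on $\R$ for some $C$. The soft-threshold
function, for example, belongs to every $\cH_\alpha$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assump}. Let $\alpha\in(0,1)$ and $\kappa=2\alpha/(1-\alpha)$.
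\begin{enumerate}
\item If $\theta^\kappa\delta(\theta)/\log\theta\to\infty$ as $\theta\to\infty$,
and in particular if $\alpha>\alpha^*$, then \eqref{eq:conv} holds for every
$k\in\cH_\alpha$.
\item If $\liminf_{\theta\to\infty}\theta^\kappa\delta(\theta)<\infty$, and in
particular if $\alpha<\alpha^*$, then there is a bounded $k\in\cH_\alpha$ with
$\limsup_n\|K[k]\|>\|\mu_{a,\nu,\gamma}\|$ almost surely.
\item If $\alpha<\alpha^*$, then every $k\in\cH_\alpha$ satisfies
\[
\limsup_{n\to\infty}\frac{\log\|K[k]\|}{\log n}\le
\frac12\Big(1-\frac{\alpha}{\alpha^*}\Big)\quad\text{almost surely,}
\]
and equality holds almost surely for some bounded $k\in\cH_\alpha$.
\item Whatever the value of $\alpha^*$, \eqref{eq:conv} holds along even $n$ for
every $k\in\cH_\alpha$.
\end{enumerate}
\end{theorem}

The kernels in (2) and (3) do not depend on $n$, and the entries of
$\sqrt n\,K[k]$ are bounded and symmetric in law. The large eigenvalue therefore
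comes neither from a large entry nor from a nonzero mean. By (4), it disappears
when one column of $X$ is discarded.

Let $I$ be the set of $\alpha\in(0,1)$ such that \eqref{eq:conv} holds for all
$k\in\cH_\alpha$. By Theorem \ref{thm:main},
$(\alpha^*,1)\subseteq I\subseteq[\alpha^*,1)$. The next result computes
$\alpha^*$, and shows that every interval of this form occurs as $I$. Laws are
understood to be rescaled to unit variance, which does not affect $\alpha^*$.

\begin{theorem}\label{thm:values}
For laws satisfying \eqref{eq:assump}, the following hold.
\begin{enumerate}
\item If the law has an atom at $0$ or a nonzero absolutely continuous component,
then $\alpha^*=0$.
\item Suppose the law has finite support, and the ratios of its nonzero atoms are
algebraic. Let $r$ be the dimension of the $\Q$-span of the products $ss'$ of two
atoms. Then $\alpha^*=1/r$ if $\sup_\theta\rho(\theta)=1$, and $\alpha^*=0$
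otherwise.
\item If the support is $\{\pm5^{j/r}:0\le j<r\}$ with $r\ge1$, then
$\alpha^*=1/r$ and $I=(1/r,1)$. The supports $\{\pm1,\pm\sqrt3\}$ and
$\{\pm1,\pm\sqrt[3]2\}$ give $\alpha^*=0$ and $\alpha^*=1/3$, respectively.
\item Let $m\ge2$. For Lebesgue-almost every $(s_1,\dots,s_m)$, each symmetric
law with support $\{\pm s_1,\dots,\pm s_m\}$ has $\alpha^*=2/(m(m+1))$.
\item Let $M\ge2$, and let $I_0$ be either $(\alpha_0,1)$ with
$\alpha_0\in[0,1]$, or $[\alpha_0,1)$ with $\alpha_0\in(0,1)$. Some bounded
symmetric law has the same first $M$ moments as $\xi$, and has
$\alpha^*=\alpha_0$ and $I=I_0$.
\end{enumerate}
\end{theorem}

The hypotheses in parts (1) and (2) of Theorem \ref{thm:main} differ by one
logarithm, and for laws in that gap we do not decide whether $\alpha^*\in I$. We
also do not treat Lipschitz kernels when $\alpha^*=1$.

The upper bounds rest on two auxiliary results. The first isolates the only
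obstruction to \eqref{eq:conv}. For a function $h$ of polynomial growth, let
$T_n[h]$ be the integral operator on $L^2(x)^{\otimes n}$ with kernel
$h(\langle X_1,X_2\rangle/\sqrt n)$. Let $T_n^-[h]$ be its restriction to the
invariant subspace of functions that are odd in each of the $n$ coordinates.

\begin{theorem}\label{thm:reduction}
Assume \eqref{eq:assump}, and let $k\in\cH_\alpha$ for some $\alpha\in(0,1)$. For
a constant $C_\gamma$ depending only on $\gamma$, almost surely
\[
\big|\,\|K[k]\|-\|\mu_{a,\nu,\gamma}\|\,\big|\le
C_\gamma\sqrt n\,\|T_n^-[k]\|+o(1).
\]
\end{theorem}

The second is a norm bound without logarithmic loss for general kernel matrices
whose integral operator is very small. Its exponents are not optimized.

\begin{theorem}\label{thm:concentration}
Let $Z_1,\dots,Z_p$ be IID random vectors. Let $f$ be a real symmetric measurable
function of two such vectors, with integral operator $T_f$ on $L^2(Z_1)$. Suppose
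that for some $\sigma>0$,
\[
|f|\le\sigma p^{1/20},\qquad \sup_z\E[f(Z_1,z)^4]\le\sigma^4,\qquad
\|T_f\|\le\sigma p^{-100}.
\]
Then $F=(f(Z_i,Z_j)\mathbf 1\{i\ne j\})_{i,j\le p}$ satisfies
$\P[\|F\|>8\sigma\sqrt p]\le Cp^{-2}$ for an absolute constant $C$.
\end{theorem}

\subsection{Further related literature}
Universality of the limiting measure is due to Do and Vu \cite{DV}, and in the
regime $p\asymp n^\ell$ to Dubova, Lu, McKenna and Yau \cite{DLMY}, who allow
piecewise continuous kernels. For the norm, the closest results we know beyond
\cite{FM} are two. Feldman, Misiakiewicz and Romanov \cite{FMR} treat continuous,
piecewise twice differentiable kernels for Gaussian data. Kogan, Nandy and Huang
\cite{KNH} treat the regime $p\asymp n^\ell$, with a theorem for analytic kernels
and $\pm1$ data. For $p\asymp n$, Theorem \ref{thm:main} covers every positive
H\"older exponent for Gaussian data, and shows that no exponent below $1$
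suffices for $\pm1$ data.

Kaushik, Romberg and Muthukumar \cite{KRM} and Fernandez and Zhu \cite{FZ} bound
kernel matrices without smoothness assumptions, using decoupling and matrix
concentration. Lemma \ref{lem:crude} below is their argument. It loses a factor
$\sqrt{\log p}$, which we can afford only at high frequencies. Theorem
\ref{thm:concentration} is proved instead by a version of the barrier method of
Batson, Spielman and Srivastava \cite{BSS}, which Srivastava and Vershynin
\cite{SV} adapted to random matrices. The plan of reducing to polynomial kernels
is that of \cite{FM}.

Diophantine properties of a law are known to govern error terms in scalar central
and local limit theorems; see Breuillard \cite{Br}, Angst and Poly \cite{AP}, and
Bobkov \cite{Bob}. The hypothesis of Theorem \ref{thm:main}(1) is an operator
analogue of the weak Cram\'er conditions in those works. In our setting the
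scalar error $\E[k(\langle X_1,X_2\rangle/\sqrt n)]-\E[k(\xi)]$ is exactly zero,
and the obstruction appears only in the joint law of the entries. For $\pm1$
data, $T_n^-[k]$ is the Walsh coefficient of top degree. The coefficients of
highest degree already receive separate attention in the study of random features
on the hypercube \cite{MMM}.

\subsection{Notation}
We write $\|\cdot\|$ for Hilbert space norms and operator norms, and
$\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm. Constants $C,c>0$ do
not depend on $n$ or $p$ and may change between occurrences. We set
$S=\langle X_1,X_2\rangle/\sqrt n$. By Rosenthal's inequality, each moment of $S$
is bounded uniformly in $n$.

Fix an even Schwartz function $\psi$ whose Fourier transform satisfies
$0\le\hat\psi\le1$, equals $1$ on $[-1/2,1/2]$, and vanishes outside $[-1,1]$.
For $L\ge1$, let
\[
\psi_L(s)=L\psi(Ls)=\frac1{2\pi}\int\hat\psi(t/L)e^{its}\,dt.
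\]
Convolution with $\psi_L$ fixes polynomials. If $g$ is $\alpha$-H\"older, then
\begin{equation}\label{eq:jackson}
\|g-g*\psi_L\|_\infty\le CL^{-\alpha}.
\end{equation}
Since $|\psi_L(S-s)|\le C_qL(1+|S|)^q(1+|s|)^{-q}$, we also have, for every $q$,
\begin{equation}\label{eq:tail}
\|T_n[\psi_L(\cdot-s)]\|\le\E[\psi_L(S-s)^2]^{1/2}\le C_qL(1+|s|)^{-q}.
\end{equation}

\section{Overview of proof}\label{sec:overview}

Let $U_\theta$ be the operator on $L^2(x)$ with kernel $e^{i\theta xy}$. It acts
on odd functions as $iA_\theta$, and $A_\theta$ annihilates even functions. An
exponential kernel factors over the coordinates, so
\begin{equation}\label{eq:tensor}
T_n[e^{it\,\cdot}]=U_{t/\sqrt n}^{\otimes n},\qquad
T_n^-[e^{it\,\cdot}]=(iA_{t/\sqrt n})^{\otimes n},\qquad
\|T_n^-[e^{it\,\cdot}]\|=\rho(t/\sqrt n)^n.
\end{equation}
Thus the frequency $t=\theta\sqrt n$ contributes to $T_n^-$ when $\delta(\theta)$
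is of order $1/n$. An $\alpha$-H\"older kernel can have amplitude $t^{-\alpha}$
at that frequency, which produces an eigenvalue of order $\sqrt n\,t^{-\alpha}$.
This balance gives the formula for $\alpha^*$.

To prove Theorem \ref{thm:reduction}, we split $k$ into three parts.
\begin{enumerate}
\item A polynomial that is close to $k$ and has the same low-order Hermite
coefficients. Theorem \ref{thm:FM}(2) applies to it.
\item The frequencies of the remainder up to $c_0\sqrt n$, for a small constant
$c_0$. An operator-valued Edgeworth expansion (Section \ref{sec:low}) shows that
the integral operator of this part has norm $O(n^{-110})$. Theorem
\ref{thm:concentration}, proved in Section \ref{sec:concentration}, then bounds
its kernel matrix.
\item The higher frequencies. This part is uniformly of size $n^{-\alpha/2}$,
which is too large for an entrywise bound. Sign and permutation symmetry control
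all of its integral operator except the block $T_n^-$ (Section \ref{sec:high}).
\end{enumerate}

The following lemma bounds $T_n^-$ on band-limited kernels.

\begin{lemma}\label{lem:band}
For bounded measurable $g$ and $L\ge1$,
\[
\|T_n^-[g*\psi_L]\|\le CL\|g\|_\infty
\sup_{0\le\theta\le L/\sqrt n}\rho(\theta)^{n/2}.
\]
\end{lemma}
\begin{proof}
We have $T_n^-[g*\psi_L]=\int g(s)\,T_n^-[\psi_L(\cdot-s)]\,ds$. By
\eqref{eq:tensor}, the operator in the integrand has norm at most $L\sup\rho^n$,
the supremum being over $[0,L/\sqrt n]$. By \eqref{eq:tail}, its norm is also at
most $CL(1+|s|)^{-4}$. Integrate the geometric mean of these two bounds.
\end{proof}

The lower bounds come from the next proposition, proved in Section
\ref{sec:construction}.

\begin{proposition}\label{prop:construction}
Let $\alpha\in(0,1)$, let $n_j\to\infty$ be odd integers, and let $\theta_j\ge1$
satisfy $\delta(\theta_j)\le1/n_j$. Put $t_j=\theta_j\sqrt{n_j}$, and suppose
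$\inf_j\sqrt{n_j}\,t_j^{-\alpha}>0$. For each $\eps>0$ there are
$k\in\cH_\alpha$ with $\|k\|_\infty\le\eps$ and a subsequence of $(n_j)$ along
which, almost surely and eventually,
\[
\|K[k]\|\ge\frac{\gamma}{200}\sqrt{n_j}\,t_j^{-\alpha}.
\]
\end{proposition}

We now deduce the main theorem. The number $\|\mu_{a,\nu,\gamma}\|$ is the norm
of a linear combination of two fixed bounded operators, with coefficients $a$ and
$\sqrt{\gamma(\nu-a^2)}$. It is therefore continuous in $(a,\nu)$, and it is at
most $C_\gamma\sqrt\nu$. Note also that $1/\kappa+1/2=1/(2\alpha)$, and that
$\kappa-\kappa^*$ has the sign of $\alpha-\alpha^*$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $k=Q+g$. A monomial of degree less than $n$ omits some coordinate, so
$T_n^-[Q]=0$ for large $n$. By \eqref{eq:jackson} and Lemma \ref{lem:band}, for
all $L\ge1$,
\begin{equation}\label{eq:master}
\|T_n^-[k]\|\le CL^{-\alpha}+CL\exp\Big(-\frac n2
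\inf_{0\le\theta\le L/\sqrt n}\delta(\theta)\Big).
\end{equation}

(1) The hypothesis excludes zeros of $\delta$, because a zero would recur at its
odd multiples. So $\delta$ is bounded below on compact sets. Fix $b\ge1$ and take
$L=bn^{1/(2\alpha)}$, so that $L/\sqrt n=bn^{1/\kappa}$. Since
$\theta^{-\kappa}\log\theta$ is eventually decreasing, the hypothesis gives
\[
\frac n{\log n}\inf_{0\le\theta\le bn^{1/\kappa}}\delta(\theta)\to\infty.
\]
The last term of \eqref{eq:master} then decays faster than any power of $n$.
Hence $\limsup\sqrt n\,\|T_n^-[k]\|\le Cb^{-\alpha}$, with $C$ independent of
$b$. Let $b\to\infty$ and apply Theorem \ref{thm:reduction}.

(2) Choose $\theta_j\to\infty$ with $\delta(\theta_j)\le C\theta_j^{-\kappa}$,
and let $n_j$ be the largest odd integer not exceeding $\theta_j^\kappa/C$. Then
$t_j=O(n_j^{1/(2\alpha)})$, so $\sqrt{n_j}\,t_j^{-\alpha}\ge c$. The kernel of
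Proposition \ref{prop:construction} has $\limsup\|K[k]\|\ge c\gamma/200$ and
$\|\mu_{a,\nu,\gamma}\|\le C_\gamma\eps$. It suffices to take $\eps$ small.

(3) If $\alpha^*<1$, let $\alpha'\in(\alpha^*,1)$ and $L=n^{1/(2\alpha')}$. As in
(1), the last term of \eqref{eq:master} is negligible. Theorem
\ref{thm:reduction} gives $\|K[k]\|=O(n^{(1-\alpha/\alpha')/2})$, and we let
$\alpha'\downarrow\alpha^*$. If $\alpha^*=1$, take $L=\sqrt n/2$ and use
$\rho(\theta)\le|\theta|$ instead.

For equality, choose $\theta_j\to\infty$ and finite $\kappa_j\ge\kappa$ with
$\kappa_j\to\kappa^*$ and $\delta(\theta_j)\le\theta_j^{-\kappa_j}$. Let $n_j$ be
the largest odd integer not exceeding $\theta_j^{\kappa_j}$. Then
$t_j=n_j^{1/(2\alpha^*)+o(1)}$, and Proposition \ref{prop:construction} applies
with $\sqrt{n_j}\,t_j^{-\alpha}=n_j^{(1-\alpha/\alpha^*)/2+o(1)}$.

(4) For even $n$, a function that is odd in each coordinate is unchanged when all
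coordinates are negated. Since $k$ is odd, $T_n^-[k]=0$. Apply Theorem
\ref{thm:reduction}.
\end{proof}

Theorem \ref{thm:values} is proved in Section \ref{sec:values}.

\section{Proof of the concentration bound}\label{sec:concentration}

This section proves Theorem \ref{thm:concentration}. We may assume that
$\sigma=1$ and that $p$ is large. Let $H_m$ be the upper-left $m\times m$ block
of $F/\sqrt p$, and let $\cF_m$ be the $\sigma$-field generated by
$Z_1,\dots,Z_m$. The matrix $H_{m+1}$ is obtained by bordering $H_m$ with the
vector
\[
v=p^{-1/2}\big(f(Z_i,Z_{m+1})\big)_{i\le m}
\]
and a zero diagonal entry.

Let $Y$ be a further independent copy of $Z_1$. Define $\cA_m\in\cF_m$ as the
event that
\[
\Big|\E_Y\prod_{l=1}^qf(Z_{i_l},Y)\Big|\le p^{-40}
\]
for all $q\le40$ and all tuples $(i_1,\dots,i_q)\in\{1,\dots,m\}^q$ in which some
index occurs exactly once. These events decrease with $m$.

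\begin{lemma}\label{lem:quadratic}
We have $\P[\cA_p^c]\le p^{-2}$. On $\cA_m$, we have
$\|\E[vv^T\mid\cF_m]\|\le2/p$, and every $\cF_m$-measurable real matrix $B$
satisfies
\[
\P\Big[\Big|\sum_{i\ne j}B_{ij}v_iv_j\Big|>p^{-3/4}\|B\|_F\ \Big|\ \cF_m\Big]
\le Cp^{-3}.
\]
\end{lemma}
\begin{proof}
If $i$ occurs once in a tuple, the corresponding expectation is $(T_f\phi)(Z_i)$,
where $\phi$ is the product of the other factors. The function $\phi$ is
independent of $Z_i$ and bounded by $p^2$. So $(T_f\phi)(Z_i)$ has second moment
at most $p^{-196}$, and exceeds $p^{-40}$ in modulus with probability at most
$p^{-116}$. A union bound over at most $40p^{40}$ tuples gives the first claim.

On $\cA_m$, the matrix $p\,\E[vv^T\mid\cF_m]$ has diagonal entries at most $1$,
and its other entries are at most $p^{-40}$ in modulus. This gives the second
claim.

For the third, expand the conditional $20$th moment of
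$p\sum_{i\ne j}B_{ij}v_iv_j$. The terms in which some index occurs once
contribute at most $p^{40}\cdot p^{-40}\|B\|_F^{20}$. In the other terms, bound
the $40$ factors of $f$ by $p^2$, and group the terms according to which indices
coincide. Each group corresponds to a loopless multigraph with $20$ edges and
minimum degree at least $2$. The sum of the products of the $|B_{ij}|$ over all
labelings of its vertices is at most $\|B\|_F^{20}$. Indeed, sum over one vertex
at a time, using the inequality $\sum_i\prod_e|b_e(i)|\le\prod_e\|b_e\|_{\ell^2}$,
which holds for two or more factors. The moment is therefore at most
$Cp^2\|B\|_F^{20}$. Markov's inequality at level $p^{1/4}\|B\|_F$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concentration}]
Set $z_m=6+2m/p$ and $\Psi_m=\Tr(z_m-H_m)^{-2}$, and let
\[
\cE_m=\cA_m\cap\{\lambda_{\max}(H_m)<z_m,\ \Psi_m\le p\}.
\]
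On $\cE_m$, put $G=(z_{m+1}-H_m)^{-1}$. Convexity of $z\mapsto(z-\lambda)^{-2}$
for $z>\lambda$ gives
\begin{equation}\label{eq:shift}
\Tr G^2\le\Psi_m-\frac4p\Tr G^3.
\end{equation}
In particular, $\|G\|_F\le\sqrt p$ and $\|G^3\|_F\le\Tr G^3\le p^{3/2}$.

Call step $m$ \emph{bad} if $\cE_m$ holds and either $\sum_iv_i^4>2/p$, or the
deviation in Lemma \ref{lem:quadratic} occurs for $B=G$ or $B=G^3$. By
Hoeffding's inequality conditional on $Z_{m+1}$, the first possibility has
probability at most $\exp(-2p^{3/5})$. So with probability at least $1-Cp^{-2}$,
the event $\cA_p$ holds and no step is bad.

Suppose that $\cE_m$ holds and step $m$ is not bad. Separating diagonal and
off-diagonal terms,
\[
v^TGv\le\|G\|_F\sqrt{2/p}+p^{-1/4}\le2,\qquad
v^TG^3v\le p^{-9/10}\Tr G^3+p^{3/4}\le b:=2p^{3/4}.
\]
The Schur complement $z_{m+1}-v^TGv$ is then at least $4$, so
$\lambda_{\max}(H_{m+1})<z_{m+1}$. Differentiating the logarithm of
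$\det(z-H_{m+1})=\det(z-H_m)\,(z-v^T(z-H_m)^{-1}v)$ twice gives
\[
\Psi_{m+1}=\Tr G^2+\frac{2v^TG^3v}{z_{m+1}-v^TGv}
+\frac{(1+v^TG^2v)^2}{(z_{m+1}-v^TGv)^2}.
\]
By Cauchy--Schwarz, $(v^TG^2v)^2\le(v^TGv)(v^TG^3v)\le2v^TG^3v$. Together with
\eqref{eq:shift}, this yields
\begin{equation}\label{eq:increment}
\Psi_{m+1}\le\Psi_m+\frac18+v^TG^3v-\frac4p\Tr G^3.
\end{equation}

Define $W_m=\min(v^TG^3v,b)$ on $\cE_m$ and $W_m=0$ elsewhere, and let
$\bar W_m=\E[W_m\mid\cF_m]$. By Lemma \ref{lem:quadratic},
$\bar W_m\le(2/p)\Tr G^3$ on $\cE_m$. So \eqref{eq:increment} implies
$\Psi_{m+1}\le\Psi_m+1/8+W_m-2\bar W_m$. Since $e^s\le1+2s$ on $[0,1]$, the
process $\exp(b^{-1}\sum_{l<m}(W_l-2\bar W_l))$ is a supermartingale. By the
maximal inequality, all the sums $\sum_{l<m}(W_l-2\bar W_l)$ are at most $p/2$,
except with probability $e^{-p/(2b)}$.

Outside these exceptional events, start from $H_1=0$ and $\Psi_1\le1/8$. Induction
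shows that $\cE_m$ holds and $\Psi_m\le m/8+p/2$ for all $m\le p$. Hence
$\lambda_{\max}(H_p)<z_p=8$. The same argument applies to $-f$.
\end{proof}

\section{Expansion of the low-frequency operator}\label{sec:low}

Let $V_\theta$ be the operator on $L^2(x)$ with kernel
$\sum_{j=0}^{499}(i\theta xy)^j/j!$. It is defined for complex $\theta$, and
$\|U_\theta-V_\theta\|\le C|\theta|^{500}$ for real $\theta$.

\begin{lemma}\label{lem:onesite}
There is $c_0\in(0,1/2]$ such that $\|e^{\theta^2/2}V_\theta\|\le1+C|\theta|^4$
for complex $|\theta|\le c_0$, and $\|U_\theta\|\le e^{-\theta^2/4}$ for real
$|\theta|\le c_0$.
\end{lemma}
\begin{proof}
The operator $e^{\theta^2/2}V_\theta$ preserves the even and odd subspaces. On
the odd subspace its norm is $O(|\theta|)$. On the even subspace its kernel is
$1+\theta^2(1-x^2y^2)/2$, up to an error of $L^2$ norm $O(|\theta|^4)$. Since
$\E[1-x^2y^2]=0$, the squared Hilbert--Schmidt norm of that block is
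$1+O(|\theta|^4)$. This proves the first bound. The second follows from
$\|U_\theta\|\le e^{-\theta^2/2}(1+C\theta^4)+C\theta^{500}$.
\end{proof}

From now on, $L_0=c_0\sqrt n$.

\begin{proposition}\label{prop:edgeworth}
Let $h$ be a fixed continuous function of polynomial growth, with
$\E[h(\xi)\xi^j]=0$ for $0\le j\le499$. Then
$\|T_n[h*\psi_{L_0}]\|=O(n^{-110})$.
\end{proposition}
\begin{proof}
The operator-valued function $\Phi(t)=e^{t^2/2}V_{t/\sqrt n}^{\otimes n}$ is
entire. By Lemma \ref{lem:onesite}, its norm is at most $(1+C/n)^n\le e^C$ on the
disc $|t|\le n^{1/4}$. By Cauchy's estimates, its Taylor coefficients $\Phi_j$
have bounded norms, and
\[
\Big\|\Phi(t)-\sum_{j\le499}\Phi_jt^j\Big\|\le Cn^{-125}|t|^{500}
\qquad\text{for }|t|\le n^{1/4}/2.
\]
For real $t$ in this range, replacing one tensor factor at a time gives
$\|U_{t/\sqrt n}^{\otimes n}-V_{t/\sqrt n}^{\otimes n}\|\le Cn^{-124}$, and
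$\hat\psi(t/L_0)=1$ for large $n$. For $n^{1/4}/2\le|t|\le L_0$, Lemma
\ref{lem:onesite} gives $\|U_{t/\sqrt n}^{\otimes n}\|\le e^{-t^2/4}$. Therefore
\[
\int_\R\Big\|\hat\psi(t/L_0)\,U_{t/\sqrt n}^{\otimes n}
-e^{-t^2/2}\sum_{j\le499}\Phi_jt^j\Big\|\,dt\le Cn^{-123}.
\]

Multiply the operator in the integrand by $e^{-its}/2\pi$ and integrate. By
\eqref{eq:tensor},
\[
T_n[\psi_{L_0}(\cdot-s)]=\varphi(s)\sum_{j\le499}(-i)^j\mathrm{He}_j(s)\,\Phi_j
+E(s),\qquad\|E(s)\|\le Cn^{-123},
\]
where $\varphi$ is the Gaussian density and $\mathrm{He}_j$ is the monic Hermite
polynomial. By \eqref{eq:tail}, also $\|E(s)\|\le C_q\sqrt n\,(1+|s|)^{-q}$ for
every $q$. The geometric mean of these bounds with weights $9/10$ and $1/10$
gives $\|E(s)\|\le C_qn^{-110}(1+|s|)^{-q/10}$. Now integrate against $h(s)\,ds$.
The Hermite terms vanish by hypothesis, and taking $q$ large gives the claim.
\end{proof}

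\begin{proposition}\label{prop:low}
Let $k\in\cH_\alpha$. Then $\|K[k*\psi_{L_0}]\|\to\|\mu_{a,\nu,\gamma}\|$ almost
surely.
\end{proposition}
\begin{proof}
Fix $\eps>0$. Polynomials are dense in Gaussian $L^4$, and the orthogonal
projection onto polynomials of degree at most $499$ is bounded on that space. So
there is an odd polynomial $P$ such that $h=k-P$ satisfies the hypothesis of
Proposition \ref{prop:edgeworth} and $\E[h(\xi)^4]\le\eps^4$. To obtain it,
approximate $k$ by an odd polynomial and add the projection of the error. Put
$h_n=h*\psi_{L_0}$. Then $k*\psi_{L_0}=P+h_n$, and $\|h_n-h\|_\infty\to0$ by
\eqref{eq:jackson}.

Let $\Omega_n$ be the set of $z\in\R^n$ with $\max_j|z_j|\le n^{1/4}$ and
$|\,\|z\|^2/n-1|\le n^{-1/4}$. Define $f(z,z')=h_n(\langle z,z'\rangle/\sqrt n)$
if $z,z'\in\Omega_n$ and this value has modulus at most $n^{1/30}$. Otherwise set
$f(z,z')=0$. By the inequalities of Markov and Rosenthal,
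$\P[f(X_1,X_2)\ne h_n(S)]$ decays faster than any power of $n$. By
Cauchy--Schwarz, so does $\|T_f-T_n[h_n]\|_F$. Hence $\|T_f\|=O(n^{-110})$.

For any sequence $z\in\Omega_n$, the variables $\langle X_1,z\rangle/\sqrt n$
have bounded moments of every order, and they converge in law to $\xi$ by
Lindeberg's theorem. As $h$ is continuous with polynomial growth, it follows that
\[
\limsup_{n\to\infty}\ \sup_z\E[f(X_1,z)^4]\le\eps^4.
\]
So Theorem \ref{thm:concentration} applies with $\sigma=2\eps$ for large $n$. By
Borel--Cantelli, $\limsup\|K[h_n]\|\le16\eps\sqrt\gamma$ almost surely.

By Theorem \ref{thm:FM}(2), $\|K[P]\|\to\|\mu_{a,\nu_P,\gamma}\|$, where
$\nu_P=\E[P(\xi)^2]$ satisfies $|\sqrt{\nu_P}-\sqrt\nu|\le\eps$. Let $\eps\to0$
along a sequence, and use the continuity of $\|\mu_{a,\nu,\gamma}\|$.
\end{proof}

\section{Bounding the high-frequency matrix}\label{sec:high}

The first lemma is where the symmetry of the law and the oddness of the kernel
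single out $T_n^-$.

\begin{lemma}\label{lem:blocks}
If $h$ is bounded, measurable and odd, then
$\|T_n[h]\|\le\max(\|T_n^-[h]\|,\ \|h\|_\infty/\sqrt n)$.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,n\}$, consider the functions that are odd in each
coordinate in $J$ and even in each of the others. These subspaces give an
orthogonal decomposition of $L^2(x)^{\otimes n}$. The operator $T_n[h]$ commutes
with sign changes of coordinates, so it is a direct sum of blocks $T_J$. It also
commutes with permutations of coordinates, so blocks with the same $|J|$ are
unitarily equivalent. Hence
\[
\binom n{|J|}\|T_J\|_F^2\le\|T_n[h]\|_F^2\le\|h\|_\infty^2.
\]
This gives $\|T_J\|\le\|h\|_\infty/\sqrt n$ when $1\le|J|\le n-1$. The block
$T_\emptyset$ vanishes because $h$ is odd, and the remaining block is $T_n^-[h]$.
\end{proof}

\begin{lemma}[cf.\ \cite{KRM,FZ}]\label{lem:crude}
In the notation of Theorem \ref{thm:concentration}, let $f$ be any bounded real
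symmetric measurable function. For an absolute constant $C$, with probability at
least $1-Cp^{-2}$,
\[
\|F\|\le C\big(p\|T_f\|+\|f\|_\infty\sqrt{p\log p}\big).
\]
\end{lemma}
\begin{proof}
We use two known inequalities. Let $(Z_j')$ be an independent copy of the sample,
and let $F'=(f(Z_i,Z_j')\mathbf 1\{i\ne j\})$. The decoupling inequality for
Banach-valued $U$-statistics \cite[Theorem 1]{dlPMS} gives
$\P[\|F\|\ge t]\le C\,\P[C\|F'\|\ge t]$ for all $t>0$.

Next, let $Y_1,\dots,Y_p$ be IID in a separable Hilbert space, with
$\|Y_1\|\le b$ and $\Sigma=\E[Y_1\otimes Y_1]$. By \cite[Lemma 1]{Ol} and the
remark following it, if $\|\Sigma\|\le1$ then
\[
\P\Big[\Big\|\frac1p\sum_iY_i\otimes Y_i-\Sigma\Big\|\ge1\Big]
\le(2p)^2e^{-p/(24b^2)}.
\]
After rescaling, this shows for any $\Sigma$ that
$\|\sum_iY_i\otimes Y_i\|\le C(p\|\Sigma\|+b^2\log p)$ with probability at least
$1-p^{-2}$.

Apply this first to the functions $f(Z_i,\cdot)\in L^2(Z_1)$, for which
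$\Sigma=T_f^2$. Their Gram matrix $\Gamma$ then satisfies
$\|\Gamma\|\le C(p\|T_f\|^2+\|f\|_\infty^2\log p)$. Apply it again, conditionally
on $(Z_i)$, to the columns of the matrix $(f(Z_i,Z_j'))_{i,j\le p}$. These have
length at most $\sqrt p\,\|f\|_\infty$ and second-moment matrix $\Gamma$. The
squared norm of that matrix is therefore at most
$C(p^2\|T_f\|^2+\|f\|_\infty^2\,p\log p)$. Deleting its diagonal changes the norm
by at most $\|f\|_\infty$, and decoupling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Write $k=Q+g$, and let $g_n=k-k*\psi_{L_0}=g-g*\psi_{L_0}$. This function is odd,
and $\|g_n\|_\infty\le Cn^{-\alpha/2}$ by \eqref{eq:jackson}. Lemmas
\ref{lem:blocks} and \ref{lem:crude} and Borel--Cantelli give
\[
\|K[g_n]\|\le C_\gamma\sqrt n\,\|T_n^-[g_n]\|+o(1)\quad\text{almost surely.}
\]
For large $n$ we have $T_n^-[g_n]=T_n^-[k]-T_n^-[g*\psi_{L_0}]$. Since
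$\rho\le1/2$ on $[0,c_0]$, Lemma \ref{lem:band} shows that the last operator is
exponentially small. The theorem now follows from
$K[k]=K[k*\psi_{L_0}]+K[g_n]$ and Proposition \ref{prop:low}.
\end{proof}

\section{Constructing the resonant kernels}\label{sec:construction}

We first replace an eigenfunction of $A_\theta$ by a bounded one, so that its
tensor powers can be sampled.

\begin{lemma}\label{lem:round}
If $\rho(\theta)>0$, there is an odd function $u$ with $|u|\le1$ and
$|\langle u,A_\theta u\rangle|\ge1-3\delta(\theta)$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(\theta)$, and let $\phi$ be a real unit eigenfunction with
eigenvalue $\pm\rho$. It is odd. Put $u=\sign\phi$ and
$m=\langle u,\phi\rangle=\E|\phi(x)|$. Since the kernel is bounded by $1$, we
have $\rho\le m^2$. The component of $u$ orthogonal to $\phi$ has squared norm at
most $1-m^2$. Therefore
\[
|\langle u,A_\theta u\rangle|\ge\rho m^2-(1-m^2)\ge\rho^2-(1-\rho)
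\ge1-3(1-\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:construction}]
Pass to a subsequence along which $n_j\ge12$ and
\[
t_{j+1}\ge2t_j,\qquad n_{j+1}\ge4t_j^2,\qquad
\sum_{l>j}t_l^{-\alpha}\le\frac1{n_j},\qquad
\sum_lt_l^{-\alpha}\le\min(\eps,1).
\]
We take for $k$ the Weierstrass-type series
\[
k(s)=\sum_lt_l^{-\alpha}\sin(t_ls).
\]
It is odd and bounded by $\eps$. It belongs to $\cH_\alpha$ because
\[
|k(s)-k(s')|\le\sum_lt_l^{-\alpha}\min(2,t_l|s-s'|)\le C|s-s'|^\alpha.
\]

Fix $n=n_j$. As $n$ is odd, \eqref{eq:tensor} gives
$T_n^-[\sin(t\,\cdot)]=(-1)^{(n-1)/2}A_{t/\sqrt n}^{\otimes n}$. For $l<j$ we
have $\rho(t_l/\sqrt n)\le1/2$ by \eqref{eq:rho}. Hence
\[
\big\|T_n^-[k]-(-1)^{(n-1)/2}\,t_j^{-\alpha}A_{\theta_j}^{\otimes n}\big\|
\le2^{-n}+\frac1n=o(t_j^{-\alpha}),
\]
where we used $t_j^{-\alpha}\ge c/\sqrt n$. Let $u$ be given by Lemma
\ref{lem:round} at $\theta_j$, and let $w=u^{\otimes n}$. Then $|w|\le1$, and $w$
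is odd in each coordinate. Since $(1-3/n)^n\ge e^{-4}>1/55$, for large $j$ we
obtain
\[
|\langle w,T_n[k]w\rangle|\ge t_j^{-\alpha}/60,\qquad
\|T_n[k]w\|\le2t_j^{-\alpha}.
\]

Consider the $U$-statistic
\[
R=\frac1{p(p-1)}\sum_{i\ne i'}w(X_i)w(X_{i'})\,
k\big(\langle X_i,X_{i'}\rangle/\sqrt n\big).
\]
Its mean is $\langle w,T_n[k]w\rangle$. By Hoeffding's variance formula,
\[
\operatorname{Var}R\le\frac{4\|T_n[k]w\|^2}{p}+\frac{2\|k\|_\infty^2}{p(p-1)}
\le\frac{Ct_j^{-2\alpha}}{n_j}.
\]
So $|R|\ge t_j^{-\alpha}/100$ except with probability $O(1/n_j)$, which is
summable in $j$. Testing $K[k]$ on the vector $(w(X_i))_{i\le p}$, whose squared
length is at most $p$, gives $\|K[k]\|\ge(p-1)|R|/\sqrt n$. This proves the
proposition.
\end{proof}

\section{Computing the exponent}\label{sec:values}

Suppose first that the law has finite support. Let $v=(v_1,\dots,v_r)$ be a
$\Z$-basis of the additive group generated by the products of two atoms, and
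write $ss'=m_{ss'}\cdot v$ with $m_{ss'}\in\Z^r$. For $\zeta$ in the torus
$(\R/2\pi\Z)^r$, let $\tilde\rho(\zeta)$ be the norm of the operator with kernel
$\sin(m_{ss'}\cdot\zeta)$. Thus $\rho(\theta)=\tilde\rho(\theta v)$.

Call the law \emph{resonant} if $\tilde\rho(\zeta)=1$ for some $\zeta$. This
means that the kernel at $\zeta$ is $\pm u(s)u(s')$ with $|u|=1$. By Kronecker's
theorem, the law is resonant if and only if $\sup\rho=1$. Say that $v$ has
\emph{type} $\tau$ if $|m\cdot v|\ge c\|m\|^{-\tau}$ for all nonzero $m\in\Z^r$.

\begin{lemma}\label{lem:dioph}
Suppose the law is resonant, $r\ge2$, and $v$ has type $\tau$. Then
\[
\liminf_{\theta\to\infty}\theta^{2/\tau}\delta(\theta)<\infty,
\qquad\text{and}\qquad
\delta(\theta)\ge c\,\theta^{\,2-2(\tau+1)/(r-1)}\ \text{ for }\theta\ge1.
\]
In particular, if $v$ has type $\tau$ for every $\tau>r-1$, then
$\kappa^*=2/(r-1)$ and $\alpha^*=1/r$.
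\end{lemma}
\begin{proof}
The first claim uses the standard estimate for the time a linear flow takes to
fill the torus (cf.\ \cite{BGW}), whose proof we include. Let
$\tilde\rho(\zeta)=1$, and let $\eps>0$ be small. Choose a smooth bump $\Phi\ge0$
of mean one on the torus, supported within distance $\eps$ of $\zeta$, with
$|\hat\Phi(m)|\le C_q(1+\eps\|m\|)^{-q}$ for all $q$. Let $\eta$ be a smooth
probability density supported in $[1,2]$. For $\Theta>0$,
\[
\Big|\int\Phi(\Theta tv)\,\eta(t)\,dt-1\Big|\le
C\sum_{m\ne0}\frac{|\hat\Phi(m)|}{(\Theta\,m\cdot v)^2}.
\]
The numbers $m\cdot v$ with $\|m\|\le N$ are $cN^{-\tau}$-separated, so
$\sum_{0<\|m\|\le N}(m\cdot v)^{-2}\le CN^{2\tau}$. Summing over the scales
$N=2^l/\eps$ bounds the right side by $C\Theta^{-2}\eps^{-2\tau}$. This is less
than $1$ when $\Theta$ is a large multiple of $\eps^{-\tau}$. So $\theta v$ lies
within $\eps$ of $\zeta$ for some $\theta\in[\Theta,2\Theta]$. At $\zeta$, every
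entry of the kernel is $\pm1$, where the sine is stationary. Hence
$\delta(\theta)\le C\eps^2\le C\theta^{-2/\tau}$.

For the second claim, \eqref{eq:rho} shows that each $\theta ss'$ is within
$C\sqrt{\delta(\theta)}$ of $(\pi/2)\Z$. Each $v_i$ is an integer combination of
such products. So $2\theta v/\pi=q+O(\sqrt{\delta(\theta)})$ for some $q\in\Z^r$
with $\|q\|\le C\theta$. By the pigeonhole principle, there is a nonzero
$m\in\Z^r$ with $m\cdot q=0$ and $\|m\|\le C\theta^{1/(r-1)}$. For this $m$,
\[
c\|m\|^{-\tau}\le|m\cdot v|\le C\|m\|\sqrt{\delta(\theta)}/\theta,
\]
which gives the stated lower bound.
\end{proof}

We need two theorems that provide type $\tau$ for every $\tau>r-1$. By Schmidt
\cite{Sch}, this holds for $v=(1,\beta_2,\dots,\beta_r)$ if its coordinates are
real algebraic numbers, linearly independent over $\Q$. By Kleinbock and Margulis
\cite{KM}, it holds for $v=(1,f_2(z),\dots,f_r(z))$ at almost every $z$, if
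$1,f_2,\dots,f_r$ are real analytic functions on a connected open set, linearly
independent over $\R$.

\begin{proof}[Proof of Theorem \ref{thm:values}]
(1) An atom at $0$ bounds $\E[\cos^2(\theta xy)]$ from below. If $x$ has a
nonzero absolutely continuous component, then so does $xy$, and the
Riemann--Lebesgue lemma gives the same bound for large $\theta$. In both cases
$\kappa^*=0$ by \eqref{eq:rho}.

(2) If $\sup\rho<1$, then $\kappa^*=0$. If the law is resonant and $r=1$, then
$\theta v$ covers the torus, so $\delta$ has a zero and $\alpha^*=1$. If it is
resonant and $r\ge2$, apply Schmidt's theorem to $v/v_1$, and then Lemma
\ref{lem:dioph}.

(3) For the first support, take $v=(5^{j/r})_{0\le j<r}$, up to scale. Each
product of two positive atoms is $v_j$ or $5v_j$ for some $j$. The kernel at
$\zeta=(\pi/2,\dots,\pi/2)$ is thus $\sign(s)\sign(s')$. So the law is resonant
and $\alpha^*=1/r$. For $m\ne0$, the number $m\cdot v$ is a nonzero algebraic
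integer in a field of degree $r$, and its conjugates are $O(\|m\|)$. Its field
norm is a nonzero integer, so $v$ has type $r-1$. For $r\ge2$, Lemma
\ref{lem:dioph} and Theorem \ref{thm:main}(2) then show that $1/r\notin I$.

For $\{\pm1,\pm\sqrt[3]2\}$, take $v=(1,2^{1/3},2^{2/3})$. The same $\zeta$ shows
resonance, with $r=3$. For $\{\pm1,\pm\sqrt3\}$, take $v=(1,\sqrt3)$. Resonance
would force the diagonal entries $\sin\zeta_1$ and $\sin3\zeta_1$ to be equal and
of modulus one, which is impossible.

(4) For almost every choice of atoms, the $r=m(m+1)/2$ products $s_is_j$ with
$i\le j$ are linearly independent over $\Q$, and we take them as $v$. The point
$\zeta=(\pi/2,\dots,\pi/2)$ again shows resonance. Apply the theorem of Kleinbock
and Margulis to the monomials of degree at most two in $s_2/s_1,\dots,s_m/s_1$,
and then Lemma \ref{lem:dioph}.

(5) For $\alpha_0=0$, use a Gauss--Hermite quadrature law with a large odd number
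of nodes, which has an atom at $0$. Otherwise take
\[
x=d\,N\,5^{-J},
\]
where $d>0$, the variable $N$ is symmetric and takes finitely many odd integer
values, and $J\ge0$ is an independent integer variable. For $\alpha_0=1$, let
$J=0$. For $\alpha_0\in(0,1)$, put $\kappa=2\alpha_0/(1-\alpha_0)$ and
\[
\P[J=j]=c_1(1+j)^\beta\,5^{-\kappa j}\quad(j\ge1),
\]
with the remaining mass at $0$. Here $\beta=1$ if $\alpha_0\in I_0$, and
$\beta=-2$ otherwise.

To match moments, start from the Gauss--Hermite law with $2M+2$ nodes
$\pm s_0,\dots,\pm s_M$. The masses $\pi_l>0$ of the pairs $\pm s_l$ solve the
invertible Vandermonde system $\sum_l\pi_ls_l^{2q}=\E[\xi^{2q}]$, $0\le q\le M$.
Move each $s_l$ to a nearest odd multiple of $d$, and divide the right sides by
$\E[25^{-qJ}]$. For small $d$ and $c_1$, the solution remains positive. It
defines a law for $dN$ under which $x$ has the required moments.

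It remains to estimate $\delta$. Write $y=dN'5^{-J'}$, and let
$u=\sin(\pi N/2)$. This is a function of $x$, because $5\equiv1\pmod4$. At
$\theta_l=\pi5^l/(2d^2)$ we have $\sin(\theta_lxy)=u(x)u(y)$ whenever
$J+J'\le l$. Testing $A_{\theta_l}$ on $u$ gives the first bound below, and
\eqref{eq:rho} gives the second:
\[
\delta(\theta_l)\le2\,\P[J+J'>l],\qquad
\delta(\theta)\ge c\,\P[|\theta xy|\le1]\ge c\,\P[5^{J+J'}\ge C\theta].
\]
If $J=0$, then $\delta$ has zeros and $\alpha^*=1$. In the other cases,
$\P[J+J'>l]$ is of order $l^35^{-\kappa l}$ for $\beta=1$, and of order
$l^{-2}5^{-\kappa l}$ for $\beta=-2$. So $\kappa^*=\kappa$ and
$\alpha^*=\alpha_0$. For $\beta=1$ we get
$\delta(\theta)\ge c\,\theta^{-\kappa}\log^3\theta$ for large $\theta$, and
$\alpha_0\in I$ by Theorem \ref{thm:main}(1). For $\beta=-2$ we get
$\theta_l^\kappa\delta(\theta_l)\to0$, and $\alpha_0\notin I$ by Theorem
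\ref{thm:main}(2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} J.~Angst and G.~Poly.
A weak Cram\'er condition and application to Edgeworth expansions.
\emph{Electron. J. Probab.} 22, 2017.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.} 41, 2012.

\bibitem{Bob} S.~G. Bobkov.
Central limit theorem and Diophantine approximations.
\emph{J. Theoret. Probab.} 31, 2018. arXiv:1706.09643.

\bibitem{BGW} J.~Bourgain, F.~Golse, and B.~Wennberg.
On the distribution of free path lengths for the periodic Lorentz gas.
\emph{Comm. Math. Phys.} 190, 1998.

\bibitem{Br} E.~Breuillard.
Distributions diophantiennes et th\'eor\`eme limite local sur $\R^d$.
\emph{Probab. Theory Related Fields} 132, 2005.

\bibitem{CS} X.~Cheng and A.~Singer.
The spectrum of random inner-product kernel matrices.
\emph{Random Matrices Theory Appl.} 2, 2013.

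\bibitem{dlPMS} V.~H. de la Pe\~na and S.~J. Montgomery-Smith.
Decoupling inequalities for the tail probabilities of multivariate
$U$-statistics.
\emph{Ann. Probab.} 23, 1995.

\bibitem{DV} Y.~Do and V.~Vu.
The spectrum of random kernel matrices: universality results for rough and
varying kernels.
\emph{Random Matrices Theory Appl.} 2, 2013.

\bibitem{DLMY} S.~Dubova, Y.~M. Lu, B.~McKenna, and H.-T. Yau.
Universality for the global spectrum of random inner-product kernel matrices in
the polynomial regime.
arXiv:2310.18280, 2023.

\bibitem{FM} Z.~Fan and A.~Montanari.
The spectral norm of random inner-product kernel matrices.
\emph{Probab. Theory Related Fields} 173, 2019. arXiv:1507.05343.

\bibitem{FMR} M.~J. Feldman, T.~Misiakiewicz, and E.~Romanov.
Sparse PCA: phase transitions in the critical regime.
arXiv:2412.21038, 2024.

\bibitem{FZ} M.~Fernandez V and Y.~Zhu.
Spectral concentration and recovery in sparse high-dimensional random geometric
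graphs.
arXiv:2607.14304, 2026.

\bibitem{KRM} C.~Kaushik, J.~Romberg, and V.~Muthukumar.
A general technique for approximating high-dimensional empirical kernel matrices.
arXiv:2511.03892, 2025.

\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis.
Flows on homogeneous spaces and Diophantine approximation on manifolds.
\emph{Ann. of Math.} 148, 1998.

\bibitem{KNH} D.~Kogan, S.~Nandy, and J.~Huang.
Extremal eigenvalues of random kernel matrices with polynomial scaling.
arXiv:2410.17515, 2024.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Generalization error of random feature and kernel methods: hypercontractivity and
kernel matrix concentration.
\emph{Appl. Comput. Harmon. Anal.} 59, 2022.

\bibitem{Ol} R.~I. Oliveira.
Sums of random Hermitian matrices and an inequality by Rudelson.
\emph{Electron. Commun. Probab.} 15, 2010. arXiv:1004.3821.

\bibitem{Sch} W.~M. Schmidt.
Simultaneous approximation to algebraic numbers by rationals.
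\emph{Acta Math.} 125, 1970.

\bibitem{SV} N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\eps$ moments.
\emph{Ann. Probab.} 41, 2013.

\end{thebibliography}
\end{document}
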